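# Subspace smoothness in multiplex Poisson networks: minimax rates and a percolation jump

Claude

*Autonomous unpublished manuscript*

## Abstract

Corneck, Cohen and Sanna Passino model each edge intensity of a multiplex network as the inner product of a dynamic and a static latent position. They propose two Lipschitz constants to measure temporal regularity: $K_1$ for the subspace spanned by the dynamic positions, and $K_2$ for the coordinates within it. We study the minimax two-to-infinity risks under this condition, with $N$ nodes, polynomially many layers $L$, fixed dimension $d$, and positions that are bounded and well conditioned at every time.

For the dynamic positions we find the rate for all $K_1,K_2$, and attain it adaptively in polynomial time. The bound previously stated under this condition is unattainable. On the other hand, when the subspace is fixed, consistency is possible exactly when $K_2=o(N^2L/\log N)$, although histogram embedding can fail already at $K_2=NL$.

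For the static positions and $d\ge3$, we find the rate outside a constant-factor window around $K_1K_2=N^3L^2$. The rate jumps across this window: multiplying $K_1$ by a constant can raise the risk from order $\sqrt{\log N/N}$ to order one. The lower bound comes from percolation on a graph whose edges are the observed events.

## 1 Introduction

Time-stamped networks often change on two scales. The relative roles of the nodes drift slowly, while shared influences move all nodes together and much faster. Corneck, Cohen and Sanna Passino (2026) express this distinction in their multiplex inhomogeneous Poisson process dot product graph (MIPP-DPG). Their *subspace Lipschitz continuity* bounds the speed of the latent subspace by $K_1$ and the speed of the coordinates within it by $K_2$. For doubly unfolded adjacency spectral embedding (DUASE) of a histogram with $M$ bins, their Theorem 1 states a uniform error of order
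$$
\frac{M\log^{3/2}N}{\sqrt{NL}}+\frac{K_1+K_2}{M} \tag{1.1}
$$
for the dynamic positions, with $M=o(\sqrt N/\log^4N)$. In this bound the two constants are interchangeable.

We ask what accuracy the condition really permits, for positions that are bounded and well conditioned at every time. The two constants turn out to play very different roles.

For the dynamic positions (Theorem 1), subspace motion can be concentrated on a few nodes, so $K_1$ can act like a Lipschitz constant $\sqrt NK_1$. Coordinate motion is shared by the whole network, so $K_2$ acts like $K_2/N$. In particular, (1.1) is false under subspace Lipschitz continuity. Yet coordinates can be tracked at a resolution at which the entire network produces only logarithmically many events per bin.

For the static positions in dimension $d\ge3$ (Theorem 2), the *product* $K_1K_2$ decides between two different rates. Take $K_2=N^2L$. If $K_1$ is a small multiple of $NL$, the minimax risk has order $\sqrt{\log N/N}$, just as when nothing moves. If $K_1$ is a large multiple of $NL$, no estimator is uniformly consistent.

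Section 2 recalls the model and describes our estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

### 1.1 Background and related literature

DUASE is due to Baum et al. (2024). For single-layer point process networks with Lipschitz intensities, Modell et al. (2023) prove uniform bounds when each *node* has at least of order $\log^3N$ events per bin. Yan and Levin (2023) give two-to-infinity lower bounds for static dot product graphs. Slowly varying loadings with rapidly varying factors are familiar in econometrics (Su and Wang, 2017), where the panel is fully observed. We know of no earlier minimax analysis of the two-constant condition.

Two works are closest to Theorem 2. Cai et al. (2021) estimate the column space of an unbalanced, sparsely observed matrix. Up to logarithms, their upper bound has the shape of the slower of our two rates, and they prove non-identifiability when the observation graph is subcritical. Lei et al. (2024) treat two fixed communities with layers of unknown sign, a discrete analogue of $K_1=0$. They find statistical and low-degree thresholds when the layers are nonempty. Neither setting has two time scales, and the jump in rate arises from their interaction.

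Several tools are borrowed. Florescu and Perkins (2016) use vertices of degree two in bipartite block models, as we use bins with two events. Our semidefinite program combines the relaxation of Vu et al. (2013) with the Grothendieck argument of Guédon and Vershynin (2016). Adaptation follows Lepski (1990). Our lower bound is in the spirit of the information-percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), although here the hidden signs are nuisance parameters.

### 1.2 Matrix and norm notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The $k$th largest singular value is $\sigma_k$, the standard basis vectors are $e_k$, and $[N]=\{1,\dots,N\}$.

### 1.3 Asymptotic notation

Fix the dimension $d$, an exponent $\zeta>0$, and a constant $B$ that is sufficiently large in terms of $d$. Throughout, $1\le L\le N^\zeta$ and $N\ge N_0(d,B,\zeta)$. Positive constants $c,C$ depend only on $(d,B,\zeta)$ and may change between lines. The relation $\asymp$ is equality up to such constants. The values $K_1,K_2\ge0$ may depend on $N$ arbitrarily. We set
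$$
n=NL,\qquad \kappa=\min(K_1,K_2).
$$

## 2 Multiplex Poisson dot product graphs on two time scales

### 2.1 Defining the model and the risks

Call a pair consisting of a layer and a recipient node a *target*, and index targets by $j\in[n]$. In the MIPP-DPG, we observe independent Poisson processes $\mathsf N_{ij}$ on $[0,1]$ with intensities
$$
\lambda_{ij}(t)=X_i(t)^\top Y_j>0,\qquad i\in[N],\ j\in[n].
$$
The positions are the rows of $X(t)\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{n\times d}$. Let $P(t)$ be the orthogonal projector onto the column space of $X(t)$, and let $\tilde X_I$ be the average of $X$ over an interval $I$. As in Corneck et al. (2026), the losses are
$$
\inf_{W\in \mathrm{GL}(d)}\sup_{t}\|\hat X(t)W-X(t)\|_{2,\infty},
\qquad
\inf_{W\in \mathrm{GL}(d)}\|\hat YW-Y\|_{2,\infty}.
$$

### 2.2 A two-scale estimation procedure

Our estimators repeatedly extract a subspace from sparse counts, in the following way.

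**Definition 1 (Array and frame).** A $p\times r$ *array* with rate $\rho$ and signal $\Xi$ consists of independent marked Poisson processes, one per cell, with marks in $[-1,1]$. Cell $(a,b)$ has expected count at most $\rho$ and expected sum of marks $\rho\,\Xi_{ab}$. In particular, $|\Xi_{ab}|\le1$.

For $d\le p\le r$ and $0<\gamma<d^{-1/2}$, its *$\gamma$-frame* $E\in\mathbb R^{p\times d}$ is computed as follows.

1. Distribute the points of each column uniformly at random among $\lceil p\rho\rceil$ copies of that column.
2. For each new column with exactly two points, in rows $a,a'$ with marks $x,x'$, form $xx'(e_ae_{a'}^\top+e_{a'}e_a^\top)$. Let $S$ be the sum of these matrices.
3. Let $\hat Q$ maximise $\langle S,Q\rangle$, to within an additive error of one, subject to $0\preceq Q\preceq I$, $\operatorname{tr}Q=d$ and $\max_aQ_{aa}\le 1/(\gamma^2p)$.
4. Let $E$ contain $d$ leading orthonormal eigenvectors of $\hat Q$ if $\sigma_d(\hat Q)\ge1/2$. Otherwise set $E=0$.

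Since $EE^\top\preceq2\hat Q$, we always have
$$
\|E\|_{2,\infty}^2\le 2/(\gamma^2p). \tag{2.1}
$$

Split the observed events uniformly at random into four independent copies $\mathsf N^1,\dots,\mathsf N^4$, each with intensities $\lambda_{ij}/4$. Put $\gamma_0=1/(2B^4)$ and $\gamma_1=1/(12B^8\sqrt d)$. The small constants $\delta,\eta$ below are fixed in the proofs.

**Pilot.** Cut $[0,1]$ into $M_0=\lceil\delta Nn\rceil$ equal bins. Arrange the events of $\mathsf N^1$, with unit marks, in an array whose rows are targets and whose columns are node–bin pairs. Its rate is $B^2/(4M_0)$. With $E$ its $\gamma_0$-frame, set $V=\gamma_0\sqrt{n/2}\,E$. Then $\|V\|_{2,\infty}\le1$, and the unknown matrix $H=Y^\top V/n$ satisfies $\|H\|\le B$.

**Window arrays.** Cut $[0,1]$ into $M$ equal windows, and window $w$ into $T$ equal sub-bins $I_{w1},\dots,I_{wT}$. For an event $(i,j,t)$ of a given copy with $t\in I_{wm}$, draw $k$ uniformly from $[d]$ and place a point with mark $V_{jk}$ in cell $(i,(m,k))$. Given $V$, each of the copies $2,3,4$ yields in each window an $N\times dT$ array with
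$$
\rho=\frac{B^2n}{4dMT},\qquad
\Xi_w=[\Xi_{w1},\dots,\Xi_{wT}],\qquad \Xi_{wm}=B^{-2}\tilde X_{I_{wm}}H. \tag{2.2}
$$
Transpose the arrays if necessary so that they have shape $p\times r$, where $p=\min(N,dT)$ and $r=\max(N,dT)$. Let $E_w$ be the $\gamma_1$-frame of the array built from $\mathsf N^2$.

**Dynamic positions.** Take $T=N$, so that no transposition is needed. Write $\mathsf N^a(I)$ for the $N\times n$ matrix of counts in $I$, and put $Z^a_{wm}=4MN\,\mathsf N^a(I_{wm})V/n$. Define
$$
\hat\Gamma_{wm}=\frac{E_w^\top Z^3_{wm}}{\sqrt N},\qquad
\hat F_w=\frac1N\sum_{m=1}^N Z^4_{wm}\hat\Gamma_{wm}^{-1},\qquad
\hat X^M(t)=\hat F_w\hat\Gamma_{wm}\quad(t\in I_{wm}), \tag{2.3}
$$
using a pseudo-inverse when necessary. The coordinates $\hat\Gamma_{wm}$ pool all nodes over a sub-bin. The loadings $\hat F_w$ pool a whole window for each node. A data-driven choice of $M$ is given in Appendix C.1.

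**Static positions.** Let $q=\min(1,p\rho)$. In the window arrays built from $\mathsf N^3$, retain each point with probability $\eta q/(p\rho)$. Define a $p\times r$ matrix $\Phi_w$ column by column. If a column retains exactly one point, in row $a$ with mark $x$, the corresponding column of $\Phi_w$ is $p\,x\,E_wE_w^\top e_a$. Otherwise it is zero.

Return to the $N\times dT$ orientation and write $\Phi_w=[\Phi_{w1},\dots,\Phi_{wT}]$. For $t\in I_{wm}$, let $\phi_i(t)\in\mathbb R^d$ be the $i$th row of $\Phi_{wm}$. Set
$$
\hat Y_j=\sum_{i=1}^N\int_0^1\phi_i(t)\,d\mathsf N^4_{ij}(t). \tag{2.4}
$$

## 3 Theoretical results

**Assumption 1 (Bounded and well conditioned).** For every $t$,
$$
\|X(t)\|_{2,\infty}\le B,\quad \|Y\|_{2,\infty}\le B,\quad
\sigma_d(X(t))\ge\sqrt N/B,\quad \sigma_d(Y)\ge\sqrt n/B .
$$

**Assumption 2 (Subspace Lipschitz continuity).** For every $s,t$,
$$
\|P(t)-P(s)\|\le K_1|t-s|,\qquad
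\|P(t)\{X(t)-X(s)\}\|_{2,\infty}\le K_2|t-s| .
$$

Assumption 2 is Assumption 2.ii of Corneck et al. (2026), without its growth restrictions. Those authors need $X(t)$ to have full rank at each time, but quantify its conditioning only on average over time. Assumption 1 is stronger in this respect. It strengthens our lower bounds, and our upper bounds use it.

Let $\mathcal R_X$ and $\mathcal R_Y$ be the minimax expected losses over all MIPP-DPGs satisfying both assumptions. Estimators may be randomised and may depend on $(d,B,\zeta)$.

We first note that coordinate smoothness alone already limits the motion of the subspace.

**Proposition 1 (Motion of the latent positions).** Let $\omega(h)=\min\{K_1h,(2B^3K_2h)^{1/2}\}$ and $c_*=1/(32B^3)$. Under Assumptions 1 and 2, for $|t-s|\le h$:

1. $\|X(t)-X(s)\|_F^2\le2BNK_2h$;
2. $\|P(t)-P(s)\|\le\omega(h)$;
3. $\|X(t)-X(s)\|\le\sqrt N\{K_2h+B\omega(h)\}$;
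4. $\sigma_d(\tilde X_I)\ge3\sqrt N/(4B)$ whenever $K_2|I|\le c_*$.

### 3.1 Dynamic positions

**Theorem 1 (Minimax rate for the dynamic positions).** Under Assumptions 1 and 2, for every $d\ge1$ and all $K_1,K_2\ge0$, we have $\mathcal R_X\asymp\min(1,\psi)$, where
$$
\psi=\Big(\frac{\log N}{NL}\Big)^{1/2}
+\min\Big\{\Big(\frac{K_1\log N}{\sqrt N L}\Big)^{1/3},\Big(\frac{K_2\log N}{L}\Big)^{1/4}\Big\}
+\Big(\frac{K_2\log N}{N^2L}\Big)^{1/3}.
$$
The rate is attained by a polynomial-time estimator that does not use $K_1$ or $K_2$.

The proof is in Appendix C. The three terms are the costs of locating a node, following the subspace, and following the coordinates.

When $L=K_1=K_2=1$, the rate is $N^{-1/6}\log^{1/3}N$, whereas (1.1) with $M=\lceil N^{1/4}\rceil$ would give $N^{-1/4}\log^{3/2}N$. The fourth-root term shows a benefit of many layers: if $(1+K_2)\log N=o(L)$, uniform consistency needs no bound on $K_1$ at all.

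Two explicit examples show how the histogram embedding fails.

**Proposition 2 (Limits of the histogram).** Let $d=1$ and $Y=\mathbf 1$.

1. The path $X(t)=\mathbf 1+\frac12\sin(\sqrt Nt)(e_1-e_2)$ satisfies Assumptions 1 and 2 with $K_1=K_2=1$. Every estimate that is constant on each of $M\le\sqrt N/(2\pi)$ equal bins has loss at least $1/2$.
2. The path $X(t)=\{1+\frac12\sin(2NLt)\}\mathbf 1$ satisfies them with $K_1=0$ and $K_2=NL$. With probability at least $1-e^{-cN}$, DUASE has loss at least $1/2$ for every number of bins.

With $L=1$ and $M=\lceil N^{1/4}\rceil$, the first example meets all the hypotheses of case 2 of Theorem 1 in Corneck et al. (2026), and so refutes that case. Their bias argument treats the two-to-infinity norm as submultiplicative. The example does not concern their case 1, which assumes row-wise Lipschitz continuity. For the constants in the second example, our estimator has risk at most $C(\log N/N)^{1/3}$.

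### 3.2 Static positions

**Theorem 2 (A jump in the minimax rate).** Let $d\ge3$. There are constants $c^\star,C^\star$ such that, under Assumptions 1 and 2:

1. if $K_1K_2\le c^\star N^3L^2$, then
$$
\mathcal R_Y\asymp\min\Bigg\{1,\sqrt{\frac{\log N}{N}\Big(1+\frac{\min(K_1,K_2)}{NL}+\frac{K_2}{N^2L}\Big)}\Bigg\};
$$
2. if $K_1K_2\ge C^\star N^3L^2$, then
$$
\mathcal R_Y\asymp\min\Bigg\{1,\sqrt{\frac{\log N}{N}\Big(1+\frac{K_2}{NL}\Big)}\Bigg\}.
$$

The upper bounds also hold for $d\le2$.

The proof is in Appendix D. The estimators use $K_1$ and $K_2$. They run in polynomial time, except in case 1 when $K_2$ exceeds a constant multiple of $N^2L$, where the pilot is replaced by an exhaustive search.

The threshold has a simple interpretation when $K_1\le K_2$. A node keeps its place in the subspace for a time $1/K_1$, during which it emits about $NL/K_1$ events. The coordinates persist for a time $1/K_2$, during which the network emits about $N^2L/K_2$ events. View each event as an edge joining a node's unknown state to an unknown state of the coordinates. The resulting graph has branching number of order $N^3L^2/(K_1K_2)$. In our construction, only events on cycles carry information about $Y$, and such events are rare when the graph is subcritical.

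## 4 Conclusion and discussion

The two halves of subspace Lipschitz continuity cannot be merged into one constant. For the dynamic positions, their effective Lipschitz constants can be scaled by factors as different as $\sqrt N$ and $1/N$. For the static positions with $d\ge3$, their product determines whether the slow motion of the subspace can be exploited.

Some questions remain. We do not determine $\mathcal R_Y$ inside the window $c^\star<K_1K_2/(N^3L^2)<C^\star$, and we prove no lower bound on it for $d\le2$. Our upper bounds do not cover paths that become ill conditioned at some times. Finally, we do not know whether the exhaustive search can be avoided. The results of Lei et al. (2024) suggest a computational barrier near $K_2=N^2L$, but we do not prove one.

## A Prerequisites for Theorems 1 and 2

**Projectors.** Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$. Hence, if $P$ has rank $d$ and $P'$ projects onto the $d$ leading left singular vectors of $A$,
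$$
\|P-P'\|\le\|(I-P)A\|/\sigma_d(A). \tag{A.1}
$$

**Bernstein's inequality.** Let $S$ be a sum of independent variables bounded in absolute value by $b$, whose second moments sum to at most $v$. Then
$$
\mathbb P(|S-\mathbb ES|>x)\le2\exp\{-x^2/(2v+4bx/3)\}.
$$
The same holds for the integral of a function $g$ against a Poisson process with mean measure $\mu$, if $|g|\le b$ and $\int g^2d\mu\le v$.

**Grothendieck's inequality** (see Guédon and Vershynin, 2016). For a $p\times p$ matrix $A$ and $Q\succeq0$,
$$
|\langle A,Q\rangle|\le2\max_aQ_{aa}\cdot\max_{u,v\in\{\pm1\}^p}u^\top Av.
$$

**Fano's inequality** (see Tsybakov, 2009). If $J$ distributions have pairwise Kullback–Leibler divergences at most $D$, every test between them has average error at least $1-(D+\log2)/\log J$. Between Poisson processes with intensities $\lambda,\lambda'$, the divergence is at most $\int(\lambda-\lambda')^2/\lambda'$.

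**Mecke's formula** (Last and Penrose, 2017, Chapter 4). For a Poisson process $\mathcal N$ with mean measure $\mu$ and $g\ge0$,
$$
\mathbb E\sum_{x\in\mathcal N}g(x,\mathcal N\setminus\{x\})=\int\mathbb E\,g(x,\mathcal N)\,\mu(dx).
$$

## B Key propositions

These propositions are proved in Appendix E. Propositions 4–6 are under Assumptions 1 and 2.

Call an array *$(\gamma,\eta)$-regular* if
$$
\sigma_d(\Xi)\ge\gamma\sqrt{pr}\qquad\text{and}\qquad\sum_{k>d}\sigma_k(\Xi)^2\le\eta^2pr.
$$
This property is invariant under transposition. Let $\Pi$ project onto the $d$ leading left singular vectors of $\Xi$. The absence of a logarithm from the hypothesis of the next result is what locates the jump within a constant factor.

**Proposition 3 (Accuracy of frames).** Consider a $(\gamma,\eta)$-regular array with $d\le p\le r$ and $0<\eta\le\gamma^2/30$. Suppose that $p=d$ or $pr\rho^2\ge C_0\eta^{-10}$, where $C_0$ is a large absolute constant. With probability at least $1-e^{-p/\eta}$, its $\gamma$-frame satisfies $\|EE^\top-\Pi\|\le12\eta/\gamma^2$.

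Call a pilot $V$ *successful* if $\|V\|_{2,\infty}\le1$ and $\sigma_d(H)\ge c_0:=1/(6B^5)$.

**Proposition 4 (Pilots).** There are constants $\delta,c_1,c_2$ with the following properties.

1. If $K_2\le c_1Nn$, the pilot of Section 2.2 is successful with probability at least $1-e^{-n}$.
2. If $c_1Nn<K_2\le c_2N^2n$ and $K_1K_2\le c_2Nn^2$, another pilot computed from $\mathsf N^1$ is successful with probability at least $1-e^{-n}$.

**Proposition 5 (Regularity of windows).** Suppose that the pilot is successful, $K_2\le c_*MT$, and $\omega(1/M)\le\eta\le\gamma_1^2/30$. Then every window array is $(\gamma_1,\eta)$-regular. In the $N\times dT$ orientation, $\|\Pi_w-P(t)\|\le\eta/\gamma_1$ for all $t$ in window $w$.

In the last proposition, the rows of $X$ are indexed by pairs $(i,t)$ and those of $Y$ by targets.

**Proposition 6 (Reduction to testing).** Let $0<\epsilon\le1$. Consider at least $\sqrt N$ hypotheses, each fixing the value of $Y$ and possibly placing a prior on $X$. Suppose that:

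- the laws of the data have pairwise divergences at most $\frac18\log N$;
- for any two hypotheses, some two rows of $Y$ coincide under one and are at least $\epsilon$ apart under the other.

Then $\mathcal R_Y\ge c\epsilon$. The same holds with $X$ and $Y$ exchanged.

## C Proof of Theorem 1

### C.1 Upper bound

Letting $W\to0$ shows that the loss of any bounded estimate is at most $B$. We may therefore assume that $\psi$ is below a small constant, and ignore events of probability at most $C/n$. Set
$$
v_M=\sqrt{M\log N/n},\qquad \epsilon_M=v_M+\sqrt N\,\omega(1/M)+K_2/(NM).
$$
We first show that, for a small constant $c_3\le c_*$ and simultaneously for all $M$ with $\epsilon_M\le c_3$,
$$
\sup_t\|\hat X^M(t)-X(t)H\|_{2,\infty}\le C_3\epsilon_M. \tag{C.1}
$$
Every union bound below involves only polynomially many events in $N$.

*Frames.* The condition $\epsilon_M\le c_3$ gives
$$
M\le n/\log N,\qquad K_2\le c_*MN\le c_1Nn,\qquad \omega(1/M)\le N^{-1/2}.
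$$
The pilot is thus successful, by Proposition 4. With $T=N$, we have $pr\rho^2\asymp(n/M)^2\ge\log^2N$. Propositions 3 and 5, with $\eta=\gamma_1^2/30$, show that in every window
$$
\|E_wE_w^\top-P(t)\|\le1/2 . \tag{C.2}
$$

*A factorisation.* Fix a window and drop its index. Define
$$
\Gamma(t)=E^\top X(t)H/\sqrt N,\qquad F(t)=X(t)H\,\Gamma(t)^{-1}.
$$
By (C.2), the singular values of $\Gamma(t)$ lie in $[c_0/(2B),B^2]$. Hence $\|F(t)\|_{2,\infty}\le C$.

For $s,t$ in the window, let $\Delta=F(t)-F(s)$. Since $E^\top F\equiv\sqrt NI$, we have $E^\top\Delta=0$, so (C.2) gives $\|P(t)\Delta\|\le\|\Delta\|/2$. Also $(I-P(t))\Delta=\{P(t)-P(s)\}F(s)$. Consequently,
$$
\|F(t)-F(s)\|\le2\omega(1/M)\|F(s)\|\le C\sqrt N\,\omega(1/M). \tag{C.3}
$$
Thus $F$ moves only as fast as the subspace.

*Coordinates.* Condition on $V$ and the frames. The mean of $\hat\Gamma_m$ is the average of $\Gamma$ over $I_m$. Each entry of $\hat\Gamma_m$ is $4M/n$ times a Poisson integral of a bounded function, over a set with expected count at most $B^2n/M$. Bernstein's inequality bounds its fluctuation by $Cv_M$. Part 3 of Proposition 1 bounds the oscillation of $\Gamma$ on $I_m$ by $C\epsilon_M$. Therefore
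$$
\|\hat\Gamma_m-\Gamma(t)\|\le C\epsilon_M\qquad(t\in I_m), \tag{C.4}
$$
and $\|\hat\Gamma_m^{-1}\|\le C$ if $c_3$ is small.

*Loadings.* Condition also on $\mathsf N^3$. The mean of $\hat F$ is
$$
M\sum_m\int_{I_m}F(u)\Gamma(u)\hat\Gamma_m^{-1}\,du.
$$
By (C.3) and (C.4), each of its rows is within $C\epsilon_M$ of the corresponding row of $F(t)$, for every $t$ in the window. Each entry in row $i$ of $\hat F$ is $4M/n$ times a Poisson integral of a bounded function over the events of node $i$ in the window. Their expected count is again at most $B^2n/M$, so the fluctuation is at most $Cv_M$. Since $X(t)H=F(t)\Gamma(t)$, this proves (C.1).

*Choice of $M$.* Let $M^*=\lceil n\psi^2/\log N\rceil$, so that $\psi\le v_{M^*}\le\sqrt2\psi$. The last two terms of $\psi$ give $\sqrt N\omega(1/M^*)\le C\psi$ and $K_2/(NM^*)\le\psi$. Hence $\epsilon_M\le C'v_M$ for all $M\ge M^*$.

Let $\bar M$ be the largest integer with $C'v_{\bar M}\le c_3$. As $\psi$ is small, $M^*\le\bar M$. Let $\hat M$ be the smallest $M\le \bar M$ such that
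$$
\sup_t\|\hat X^M(t)-\hat X^{M'}(t)\|_{2,\infty}\le2C_3C'v_{M'}\quad\text{for all }M\le M'\le\bar M.
$$
All these estimators use the same pilot, and so the same $H$. By (C.1), $\hat M\le M^*$, and $\hat X^{\hat M}$ is uniformly within $3C_3C'v_{M^*}\le C\psi$ of $XH$. Taking $W=H^{-1}$ proves the upper bound. The procedure solves polynomially many semidefinite programs of polynomial size, and uses neither $K_1$ nor $K_2$.

### C.2 Lower bound

Let the rows of $X^0$ and $Y$ cycle through the basis $b_k=\mathbf 1+e_k$, $k\in[d]$. Each hypothesis below multiplies rows of $X^0$ by factors in $[1/2,3/2]$. Assumption 1 then holds, and all intensities lie in $[1/2,C]$.

Form at least $\sqrt N$ disjoint pairs of nodes with position $b_1$. For a pair $(i,i')$ and a function $f$ with $0\le f\le f(0)=\epsilon\le1/2$, consider the hypothesis
$$
X(t)=X^0+f(t)(e_i-e_{i'})b_1^\top .
$$
At time zero, rows $i$ and $i'$ are at least $\epsilon$ apart under this hypothesis and equal under all the others. The pairwise divergences are at most $Cn\int f^2$.

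*First term.* Take $f\equiv\epsilon=c\sqrt{\log N/n}$. Assumption 2 holds trivially, and Proposition 6 applies.

*Second term.* Take $f(t)=\epsilon(1-t/h)_+$ with $h=c'\log N/(n\epsilon^2)$, where $c'$ is small enough for the divergence condition. By (A.1),
$$
\|P(t)-P(s)\|\le \frac{C\epsilon}{h\sqrt N}|t-s|.
$$
Since $(e_i-e_{i'})^\top X^0=0$, we have $X(t)^\top\{X(t)-X(s)\}=2f(t)\{f(t)-f(s)\}b_1b_1^\top$. Using $P=X(X^\top X)^{-1}X^\top$ gives
$$
\|P(t)\{X(t)-X(s)\}\|_{2,\infty}\le \frac{C\epsilon^2}{Nh}|t-s|.
$$
Assumption 2 therefore holds if $\epsilon^3\le c\sqrt NK_1\log N/n$ and $\epsilon^4\le cNK_2\log N/n$. Proposition 6 yields the second term, truncated at one.

*Third term.* Let $\epsilon=c\min\{1,(K_2\log N/(Nn))^{1/3}\}$ and $h=c'\log N/(Nn\epsilon^2)$. Given the first term, we may assume that $\epsilon^2\ge\log N/n$, so $h\le1/N$. For $m\in[N]$, let $f_m$ be the tent of height $\epsilon$ supported on $[(m-1)h,mh]$, and take $X(t)=\{1+f_m(t)\}X^0$.

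The projector is constant, the coordinate constant is at most $C\epsilon/h$, and the divergences are at most $CNn\epsilon^2h$. Choosing $c'$ and then $c$ small ensures Assumption 2 and the divergence condition. Rows $(1,0)$ and $(1,(m-\frac12)h)$ separate hypothesis $m$ from the others. Proposition 6 completes the proof. $\square$

## D Proof of Theorem 2

### D.1 Upper bounds

Condition on a successful pilot. Suppose that
$$
K_2\le c_*MT,\qquad\omega(1/M)\le\eta,\qquad MT\ge N,\qquad
T=1\ \text{ or }\ pr\rho^2\ge C_0\eta^{-10}. \tag{D.1}
$$
We claim that, for a sufficiently small constant $\eta$, the estimator (2.4) has expected loss at most
$$
C\sqrt{\log N/(qN)}. \tag{D.2}
$$
As the loss is bounded, we may assume that $qN$ exceeds a large multiple of $\eta^{-3}\log N$. Until $\eta$ is fixed, constants do not depend on it.

*Most frames are accurate.* Call a window bad if the conclusion of Proposition 3 fails there. By Propositions 3 and 5, windows are bad independently, each with probability at most $e^{-p/\eta}$. The probability that at least $2\eta M$ are bad is at most $2^Me^{-2pM}\le e^{-N}$, since $pM\ge N$. Condition on frames for which this does not happen.

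*The weights correlate with the signal.* After thinning, column $b$ has expected count $\mu_b\le\eta q$. In the $p\times r$ orientation,
$$
\mathbb E\Phi_w=\eta q\,E_wE_w^\top\Xi_w\operatorname{diag}(e^{-\mu_b}).
$$
Thus $\|\mathbb E\Phi_w/(\eta q)-\Xi_w\|_F$ is at most $C\eta\sqrt{pr}$ in good windows and at most $2\sqrt{pr}$ in bad ones. Define the $d\times d$ matrices
$$
G=\sum_{w,m}\Phi_{wm}^\top\Xi_{wm},\qquad G_0=\sum_{w,m}\Xi_{wm}^\top\Xi_{wm}.
$$
By Cauchy–Schwarz, $\|\mathbb EG/(\eta q)-G_0\|\le C\eta Mpr$. By (2.2) and part 4 of Proposition 1, $G_0\succeq cMpr\,I$.

By (2.1), the entries of $\Phi_w$ are bounded by $2/\gamma_1^2$. Each entry of $G$ is therefore a sum of $Mr$ independent column contributions, each bounded by $Cp$ and nonzero with probability at most $\eta q$. Bernstein's inequality shows that, except with probability $C\exp(-c\eta^3qMr)\le C/n$,
$$
\|G-\mathbb EG\|\le C\eta^2qMpr
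$$
and at most $qMr$ columns are nonzero.

Fix $\eta$ small enough that these bounds give $\sigma_d(G)\ge c\eta qMpr$. Put $D=\sum_i\int\phi_i(t)X_i(t)^\top dt$. Since $DH=B^2G/(MT)$ and $pr=dNT$,
$$
\sigma_d(D)\ge cqN,\qquad \sum_i\int\|\phi_i\|^2\le CqN,\qquad \sup_{i,t}\|\phi_i(t)\|\le C.
$$

*The final copy.* Given $\phi$, the vector $\hat Y_j$ has mean $DY_j/4$. By Bernstein's inequality, its fluctuation is at most $C\sqrt{qN\log N}$ for all $j$, except with probability $1/n$. Taking $W=4D^{-\top}$ proves (D.2).

*Case 1.* We may assume that $K_2\le N^2n/\log N$, since otherwise the claimed rate is one. For $c^\star\le c_2$, Proposition 4 supplies a pilot. Take
$$
M=\lceil2B^3\eta^{-2}(\kappa+1)\rceil,\qquad T=\lceil(K_2/c_*+N)/M\rceil.
$$
The first three conditions of (D.1) hold, and $MT\le C(K_2+N)$. Moreover, $pr\rho^2\asymp Nn^2/(M^2T)$, while
$$
M^2T\le C\big(K_1K_2+K_2+N\sqrt{K_1K_2}+N\big)\le C\{c^\star+o(1)\}Nn^2.
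$$
So the last condition holds if $c^\star$ is small. Finally,
$$
\frac1q\le C\Big(1+\frac Mn+\frac{MT}{Nn}\Big)\le C\Big(1+\frac\kappa n+\frac{K_2}{Nn}\Big),
$$
and (D.2) gives the required bound.

*Case 2.* We may assume that $K_2\le Nn/\log N$, so the first pilot applies. Take $T=1$ and $M=\lceil C(K_2+N)\rceil$ with $C$ large. Then (D.1) holds, and $1/q\le C(1+K_2/n)$.

### D.2 Lower bounds

*The prior.* We need continuous random paths that forget their past without becoming degenerate. We interpolate random signs placed alternately on the real and imaginary axes, as in offset quadrature modulation.

Let $\theta(x)=(1-|x|)_+$, $N_1=\lfloor N/8\rfloor$, $M_1=c\kappa$ and $M_2=cK_2$. With independent uniform signs $\xi_{gw},\tau_m$ and $\mathrm i=\sqrt{-1}$, set
$$
a_g(t)=\sum_{w\ge0}\xi_{gw}\,\mathrm i^w\,\theta(M_1t-w)\quad(g\in[N_1]),\qquad
z(t)=\sum_{m\ge0}\tau_m\,\mathrm i^m\,\theta(M_2t-m).
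$$
These functions have modulus in $[2^{-1/2},1]$, and Lipschitz constants $\sqrt2M_1$ and $\sqrt2M_2$ respectively.

Identify $\mathbb R^d$ with $\mathbb R\times\mathbb C\times\mathbb R^{d-3}$. There are $4N_1$ *active* nodes, indexed by $(g,k)\in[N_1]\times\{0,1,2,3\}$, with
$$
X_{(g,k)}(t)=\big(1,\ \mathrm i^ka_g(t)z(t),\ 0\big).
$$
The other nodes are static, and their positions cycle through $(1,0,0)$ and $(1,0,e_l)$, $l\in[d-3]$.

The target positions cycle through the basis
$$
(1,0,0),\quad(1,\tfrac14,0),\quad(1,\tfrac{\mathrm i}4,0),\quad(1,0,e_l)\ \ (l\in[d-3]).
$$
Write $y_j$ for the complex coordinate of $Y_j$. For each target $j$ of the first type, hypothesis $j$ changes $y_j$ from $0$ to $\epsilon\le1/2$. There are at least $\sqrt N$ hypotheses. Comparing target $j$ with a third target of the same type gives the separation required by Proposition 6.

*The assumptions hold for every choice of signs.* Since $\sum_k\mathrm i^k=\sum_k\mathrm i^{2k}=0$, the matrix $X(t)^\top X(t)$ is block diagonal. Its block on $\mathbb C$ is $2\sum_g|a_gz|^2I_2\succeq(N_1/2)I_2$, and the static nodes make the other block at least $cNI$. So Assumption 1 holds. All intensities lie in $[1/2,2]$.

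Multiplication by $z(t)\ne0$ is an invertible change of coordinates, so $P(t)$ is the same as for $z\equiv1$. By (A.1), $\|P(t)-P(s)\|\le CM_1|t-s|$. Since $\|P(t)\|_{2,\infty}\le B^2/\sqrt N$, also
$$
\|P(t)\{X(t)-X(s)\}\|_{2,\infty}\le C(M_1+M_2)|t-s|.
$$
Assumption 2 follows when the constant in $M_1,M_2$ is small.

*The event graph.* Events of static nodes are independent of the rest and have the same law under all hypotheses, so we discard them. Because the tents sum to one, the process from $(g,k)$ to $j$ is, given the signs, a superposition over $(w,m)$ of independent Poisson processes with intensities
$$
\theta(M_1t-w)\,\theta(M_2t-m)\big\{1+\xi_{gw}\tau_m\operatorname{Re}(\bar y_j\mathrm i^{k+w+m})\big\}.
$$
Reveal the label $(w,m)$ of every event. This can only increase divergences.

Call $(g,w,m,j,t)$ the *location* of an event and $k$ its *mark*. Summing over $k$ shows that the locations form a Poisson process with intensity $4\theta(M_1t-w)\theta(M_2t-m)$, whatever the signs and the hypothesis. Given locations and signs, the marks are independent, with probabilities
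$$
\tfrac14\big\{1+\xi_{gw}\tau_m\operatorname{Re}(\bar y_j\mathrm i^{k+w+m})\big\}. \tag{D.3}
$$
View each event as an edge between a *slow* vertex $(g,w)$ and a *fast* vertex $m$, with edge sign $\xi_{gw}\tau_m$. This defines a bipartite multigraph. Two parallel edges count as a cycle.

*Only cycles carry information.* Fix the locations. If an edge is a bridge, reversing all vertex signs on one side of it reverses that edge sign and no other, and preserves the prior. The signs of the bridges are therefore independent and uniform, and independent of all other edge signs. By (D.3), the marks on bridges are independent and uniform, and independent of all other marks, under every hypothesis.

For fixed signs, changing $y_j$ by $\epsilon$ changes the law (D.3) by a $\chi^2$ divergence, and hence a Kullback–Leibler divergence, of at most $\epsilon^2$. By convexity, the conditional divergence between hypotheses $j$ and $j'$ is at most $\epsilon^2$ times the number of edges on cycles whose target is $j$ or $j'$.

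Let $\pi$ be an upper bound on the probability that a given slow vertex and a given fast vertex are connected. An edge lies on a cycle exactly when its ends are connected without it, and each target has $4N_1\le N$ edges on average. Mecke's formula thus bounds every pairwise divergence by $2N\pi\epsilon^2$. Proposition 6 gives
$$
\mathcal R_Y\ge c\min\big\{1,\sqrt{\log N/(N\pi)}\big\}. \tag{D.4}
$$

*Connection probabilities.* Let $\mu_{uv}$ be the expected number of edges between a slow vertex $u$ and a fast vertex $v$. With the convention $1/0=\infty$,
$$
\mu_{uv}\le\frac{4n}{M_2},\qquad
\sum_v\mu_{uv}\le\alpha:=\frac{4n}{M_1},\qquad
\sum_u\mu_{uv}\le\beta:=\frac{Nn}{M_2}.
$$
Connected vertices are not isolated, so we may always take $\pi=\min(1,\alpha,\beta)$. With (D.4), this proves the lower bound in case 1. It also proves case 2 when $K_1\ge K_2$, because then $\kappa=K_2$.

It remains to treat $K_1<K_2$ with $K_1K_2\ge C^\star Nn^2$. For large $C^\star$, we have $\alpha\beta\le1/2$. The expected number of self-avoiding paths with $2l+1$ edges from $u$ to $v$ is at most $(\alpha\beta)^l\,4n/M_2$: bound the last edge by $4n/M_2$ and sum over the preceding vertices in turn. Summing over $l\ge0$ allows $\pi=\min(1,8n/M_2)$, and (D.4) proves case 2. $\square$

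## E Proofs of key propositions

### E.1 Proof of Proposition 1

Let $\Delta=X(t)-X(s)$. Applying Assumption 2 with the two times in both orders,
$$
\|\Delta\|_F^2=\langle X(t),P(t)\Delta\rangle-\langle X(s),P(s)\Delta\rangle\le2BNK_2h.
$$
By (A.1), $\|P(t)-P(s)\|\le B\|\Delta\|/\sqrt N$, which gives part 2. Part 3 follows from $\Delta=P(t)\Delta+\{P(t)-P(s)\}X(s)$. For part 4, part 1 gives $\|\tilde X_I-X(t)\|\le\sqrt N/(4B)$ for $t\in I$. $\square$

### E.2 Proof of Proposition 2

For the first path, let $f(t)=\frac12\sin(\sqrt Nt)$. Since $\|X(t)\|\ge\sqrt N$, (A.1) gives $\|P(t)-P(s)\|\le|t-s|$. The identity $X(t)^\top\{X(t)-X(s)\}=2f(t)\{f(t)-f(s)\}$ gives a coordinate constant of at most $3/(4\sqrt N)$. Each bin spans a full period of $X_1$, whose range has length one. No constant approximates it to better than $1/2$.

For the second path, the assumptions are immediate. If $M\le n/\pi$, each bin again spans a full period. Each node independently has no event in $[0,\pi/n]$ with probability at least $e^{-3\pi/2}$, so some node has none with probability at least $1-e^{-cN}$. On that event, for every $M>n/\pi$, the unfolded histogram has a zero row. The corresponding row of the embedding is zero, while the true position is at least $1/2$. $\square$

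### E.3 Proof of Proposition 3

If $p=d$, then $\hat Q=\Pi=I$. Otherwise, let $k=\lceil p\rho\rceil$. Step 1 produces an array with $kr$ columns, rate $\rho/k$ and signal $[\Xi,\dots,\Xi]$. It is still $(\gamma,\eta)$-regular, with the same $\Pi$. Since $p\le r$,
$$
p(kr)(\rho/k)^2\ge\min(pr\rho^2,r\rho/2)\ge\tfrac12(pr\rho^2)^{1/2}.
$$
After renaming, we may assume that $p\rho\le1$ and $\nu:=pr\rho^2\ge\frac12\sqrt{C_0}\,\eta^{-5}$.

Let $\mu_b\le p\rho$ be the expected count in column $b$, and $\Xi_b$ the corresponding column of the signal. Given that a column has two points, they are independent and identically distributed. Hence $\mathbb ES=\rho^2\sum_be^{-\mu_b}\Xi_b\Xi_b^\top$, and so
$$
\mathbb ES\succeq e^{-1}\gamma^2\nu\,\Pi,\qquad \langle\mathbb ES,I-\Pi\rangle\le\eta^2\nu. \tag{E.1}
$$

For sign vectors $u,v$, the quantity $u^\top Sv$ is a sum of $r$ independent terms bounded by $2$, each nonzero with probability at most $(p\rho)^2/2$. Bernstein's inequality and a union bound give
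$$
\max_{u,v}|u^\top(S-\mathbb ES)v|\le\eta^2p\nu,
$$
except with probability $2\cdot4^p\exp(-\eta^4p\nu/7)\le e^{-p/\eta}$. By Grothendieck's inequality, every feasible $Q$ then satisfies $|\langle S-\mathbb ES,Q\rangle|\le2\eta^2\nu/\gamma^2$.

The rows of $\Xi$ have norm at most $\sqrt r$, so $\Pi_{aa}\le r/\sigma_d(\Xi)^2\le1/(\gamma^2p)$ and $\Pi$ is feasible. The choice of $\hat Q$, together with (E.1) and $\eta^2\nu\ge1$, yields
$$
e^{-1}\gamma^2\nu\,\langle\Pi,I-\hat Q\rangle\le\langle\mathbb ES,I-\hat Q\rangle\le\eta^2\nu+4\eta^2\nu/\gamma^2+1\le6\eta^2\nu/\gamma^2.
$$
Since $\|\hat Q\|_F^2\le d$,
$$
\|\hat Q-\Pi\|_F^2\le2\langle\Pi,I-\hat Q\rangle\le36\eta^2/\gamma^4.
$$
By Weyl's inequality, $\sigma_d(\hat Q)\ge1/2$ and $\|EE^\top-\hat Q\|\le6\eta/\gamma^2$. The triangle inequality completes the proof. $\square$

### E.4 Proof of Proposition 4

*Part 1.* Set $c_1=c_*\delta$, so that $K_2\le c_*M_0$. The signal of the pilot array is $B^{-2}Y[\tilde X_{I_1}^\top,\dots,\tilde X_{I_{M_0}}^\top]$. It has rank $d$ and the same column space as $Y$. By part 4 of Proposition 1, the array is $(\gamma_0,\eta)$-regular for every $\eta$. Also $pr\rho^2\ge B^4/(32\delta)$.

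For small $\delta$, Proposition 3 applies with $\eta=\gamma_0^2/30$. It gives $\sigma_d(E^\top Y)\ge\sqrt n/(2B)$, and hence $\sigma_d(H)\ge c_0$.

*Part 2.* For a small $\eta$ fixed below, take
$$
M=\lceil2B^3\eta^{-2}(\kappa+1)\rceil,\qquad T=\lceil(K_2/c_*+B^2Nn)/M\rceil.
$$
Then $\omega(1/M)\le\eta$ and $K_2/c_*\le MT\le C_\eta K_2$, where a subscript marks dependence on $\eta$. Each sub-bin has expected count $\mu_{wm}\le B^2Nn/(4MT)\le1$ in $\mathsf N^1$. Put $\nu=(Nn)^2/(MT)$.

Let $\mathcal F_p$ be the set of $p\times d$ matrices with orthonormal columns and row norms at most $B^2/\sqrt p$. Over $U_1,\dots,U_M\in\mathcal F_N$ and $E\in\mathcal F_n$, maximise
$$
\Psi(U,E)=Nn\sum(U_wU_w^\top)_{ii'}(EE^\top)_{jj'}.
$$
The sum runs over the sub-bins $I_{wm}$ containing exactly two events, on edges $(i,j)$ and $(i',j')$. With $\hat E$ taken from a maximiser, set $V=\sqrt n\hat E/B^2$.

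The objective is a sum of $d^2$ values of the multilinear form
$$
f(u,u',v,v')=\sum u_{wi}\,u'_{wi'}\,v_j\,v'_{j'},
$$
at vectors with entries bounded by $B^2$. Over unit cubes, $|f-\mathbb Ef|$ is largest at sign vectors, of which there are $4^{NM+n}$ choices. For each choice, $f$ is a sum of independent terms bounded by one, with total second moment at most $C\nu$. Hence
$$
\sup|\Psi-\mathbb E\Psi|\le C\eta^2\nu, \tag{E.2}
$$
except with probability $2\cdot4^{NM+n}\exp(-c\eta^4\nu)$. The hypotheses give $\nu\ge(c_\eta/c_2)\max(n,NK_1)$, while $NM+n\le C_\eta\max(n,NK_1)$. For $c_2$ small in terms of $\eta$, the exceptional probability is thus at most $e^{-n}$.

As in Appendix E.3,
$$
\mathbb E\Psi(U,E)=\frac{Nn}{32(MT)^2}\sum_{w,m}e^{-\mu_{wm}}\|U_w^\top\tilde X_{I_{wm}}Y^\top E\|_F^2.
$$
Let $\Psi^*$ be this expression with the factors $U_w^\top$ and $E$ removed. Orthonormal bases for the column spaces of $Y$ and of $X(t_w)$, with $t_w$ in window $w$, are feasible by Assumption 1. At that point, $\Psi^*-\mathbb E\Psi\le C\eta^2\nu$, by part 2 of Proposition 1. At every feasible point, part 4 gives
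$$
\Psi^*-\mathbb E\Psi
\ge\frac{Nn}{32e(MT)^2}\sum_{w,m}\|\tilde X_{I_{wm}}Y^\top(I-EE^\top)\|_F^2
\ge\frac{c\nu}{n}\|(I-EE^\top)Y\|_F^2.
$$
With (E.2), these bounds imply $\|(I-\hat E\hat E^\top)Y\|_F\le C\eta\sqrt n$. Fix $\eta$ so that this is at most $\sqrt n/(2B)$. Then $\sigma_d(H)\ge1/(2B^3)\ge c_0$. $\square$

### E.5 Proof of Proposition 5

Fix $t$ in window $w$. By Proposition 1, $\|(I-P(t))\tilde X_{I_{wm}}\|_F\le\eta B\sqrt N$ for each $m$. Hence
$$
\|(I-P(t))\Xi_w\|_F\le\eta\sqrt{NT}\le\eta\sqrt{pr}, \tag{E.3}
$$
which bounds the trailing singular values.

Let $U$ be an orthonormal basis for the range of $P(t)$. Then
$$
\sigma_d(U^\top\tilde X_{I_{wm}})\ge3\sqrt N/(4B)-\eta B\sqrt N\ge\sqrt N/(2B).
$$
Summing the Gram matrices of the $T$ blocks gives
$$
\sigma_d(\Xi_w)\ge\sigma_d(U^\top\Xi_w)\ge c_0\sqrt{NT}/(2B^3)=\gamma_1\sqrt{pr}.
$$
The last assertion follows from (A.1) and (E.3). $\square$

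### E.6 Proof of Proposition 6

Let $\epsilon'=\epsilon/(11B^2)$. Suppose that $\|\hat YW-Y\|_{2,\infty}\le\epsilon'$ and $\|\hat YW'-Y'\|_{2,\infty}\le\epsilon'$ for two hypotheses. Then
$$
\|W^{-1}W'\|\le\|\hat YW'\|/\sigma_d(\hat YW)\le4B^2.
$$
Two rows that coincide in $Y$ are within $2\epsilon'$ in $\hat YW$. They are therefore within $8B^2\epsilon'$ in $\hat YW'$, and within $10B^2\epsilon'<\epsilon$ in $Y'$. The same holds with $Y$ and $Y'$ exchanged, contradicting the separation.

An estimate thus has loss below $\epsilon'$ under at most one hypothesis, and so defines a test. By Fano's inequality, this test errs with average probability at least $1/2$. Hence $\mathcal R_Y\ge\epsilon'/2$. For $X$, bound $\|W^{-1}W'\|$ using time zero and argue in the same way. $\square$
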